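\documentclass[5p,authoryear]{elsarticle}

\usepackage{amsmath,amssymb,amsthm}
\usepackage{microtype}
\biboptions{authoryear,round}
\usepackage[hidelinks]{hyperref}
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\cH}{\mathcal H}
\newcommand{\cX}{\mathcal X}
\newcommand{\DS}{\operatorname{DS}}
\newcommand{\supp}{\operatorname{supp}}
\newcommand{\one}{\mathbf 1}
\DeclareMathOperator*{\argmax}{arg\,max}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\begin{document}
\begin{frontmatter}
\title{Compressing Definable Predictors to Dimension-Many Examples,\\
and the Exact Cost of Proper Reconstruction}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Floyd and Warmuth asked whether the samples of every class of VC dimension
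\(d\) can be compressed to \(d\) examples. We prove that they can, with side
information depending only on the model, for every class definable in an
o-minimal expansion of the real field. This covers all semialgebraic
classifiers and all fixed architectures built from ReLU, sigmoid and softmax
units. For multiclass predictors, \(d\) is the DS dimension. We also show that
the statement is false if the reconstructed predictor must belong to the
class: for every bound on the side information, some finite class of VC
dimension \(d\) needs \(2d-1\) examples. Conversely, \(2p-1\) examples suffice
for every finite set of weights in a definable model with \(p\) parameters.
For finite classes of homogeneous multiclass linear predictors with \(n\ge3\)
features and \(k\ge3\) classes, the optimal number of examples is exactly
\(n(k-1)-1\) in general, and exactly \(2n(k-1)-3\) under proper reconstruction.
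\end{abstract}
\begin{keyword}
Sample compression \sep Multiclass classification \sep
Natarajan dimension \sep DS dimension \sep O-minimality
\end{keyword}
\end{frontmatter}

\section{Introduction}\label{sec:introduction}

This paper asks what the exact value of a combinatorial dimension means for
learning. A sample compression scheme keeps a few examples of a realizable
sample, together with a bounded amount of side information, and recovers all
the labels from them~\citep{littlestone1986}. The number of kept examples
governs the resulting generalization bound. \citet{floyd1995} and
\citet{warmuth2003} asked whether this number can always be taken equal to
the VC dimension \(d\).

For arbitrary binary classes, \citet{moran2016} obtained schemes of size
\(2^{O(d)}\), and \citet{cai2026} reduced this to \(O(d^2\log^2d)\). The exact
value \(d\) is known for classes with special combinatorial structure, such as
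maximum classes~\citep{floyd1995}, extremal classes~\citep{moranwarmuth2016}
and complexes of oriented matroids~\citep{chepoi2024}. For general parametric
models, \citet{johnson2010} gave schemes that keep one example per real
parameter, provided that the model is definable in an o-minimal structure.
\citet{daniely2014} gave a scheme of this kind for multiclass linear
predictors. The number of parameters, however, depends on how the class is
written down and is not bounded by any function of \(d\).

A scheme is proper if it reconstructs a member of the class. This matters when
the weights are constrained, for instance by quantization.
\citet{chernikov2026} proved that proper schemes of size \(2^{O(d)}\) always
exist, and the schemes of \citet{chepoi2024} are proper and have size \(d\).
\citet{palvolgyi2020} found classes that need more than \(d\) unlabeled
examples when there is no side information. We know of no earlier lower bound
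above \(d\), for finite binary classes, that survives labels and side
information, even under proper reconstruction.

We prove three results. First, every definable class can be compressed to
\(d\) examples, whatever its number of parameters. With several labels, \(d\)
is the DS dimension. Second, proper compression of finite classes can require
\(2d-1\) examples, however large the fixed budget of side information is, and
\(2p-1\) is the exact worst-case answer for models with \(p\) parameters.
Third, we treat homogeneous multiclass linear predictors, whose Natarajan
dimension \(N=n(k-1)-1\) was determined by \citet{liu2026}. For finite classes
of such predictors the two compression numbers are exactly \(N\) and \(2N-1\).

The side information in the first result depends on the model and not only on
\(d\). The conjecture that a total size of \(O(d)\) suffices for all classes
therefore remains open.

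For the lower bound, we use boxes of equal volume and random aspect ratio, as
in the discrepancy bound of \citet{roth1954} and the \(\varepsilon\)-net
constructions of \citet{pach2013}. If two sides of such a box are hidden, one
cannot name a point of a given sparse set inside it. For compression to \(d\)
examples, we write the indicator of the set of consistent parameters as a
linear combination of indicators that involve \(d\) inputs each, using the
spanning lemma of \citet{hanneke2026}. We then construct a \emph{linear} map
that sends each of these functions to boundedly many weighted ``corners''. By
linearity, a suitable corner of the consistent set is also a corner of one of
the terms, so \(d\) examples name it. The idea is related to the signed
decomposition of a polytope into vertex cones~\citep{lawrence1991}. The proper
upper bound adapts vertical decomposition~\citep{chazelle1991}, whose cells
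are defined by \(2p\) constraints~\citep{ezra2020}.

Section~\ref{sec:preliminaries} fixes the notation and states the theorems.
Section~\ref{sec:lower} contains the lower bounds,
Section~\ref{sec:upper} contains the upper bounds, and
Section~\ref{sec:conclusion} lists what is left open.

\section{Preliminaries}\label{sec:preliminaries}

We define the dimensions and compression schemes, describe the classes under
study, and then state the main results. Throughout, \([k]=\{1,\ldots,k\}\).
Binary labels are written as \(0\) and \(1\), and logarithms have base two.

\subsection{DS dimension}

The following notion is due to \citet{daniely2014}.

\begin{definition}[DS dimension]\label{def:ds}
A nonempty set \(V\subseteq[k]^\ell\) is a pseudo-cube if, for every
\(v\in V\) and every \(i\in[\ell]\), some \(v'\in V\) differs from \(v\) in
coordinate \(i\) and in no other coordinate. The DS dimension \(\DS(\cH)\) of
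\(\cH\subseteq[k]^{\cX}\) is the largest size of a finite subset of \(\cX\) on
which the restriction of \(\cH\) contains a pseudo-cube.
\end{definition}

For two labels the only pseudo-cube is the full cube, so \(\DS(\cH)\) is the
VC dimension. In general it is at least the Natarajan
dimension~\citep{natarajan1989}, and it determines the realizable sample
complexity up to a constant factor~\citep{pabbaraju2026}.

\subsection{Sample compression schemes}

An example is a pair \((x,c)\in\cX\times[k]\). A finite set \(S\) of examples
is realizable if some \(h\in\cH\) is consistent with it, that is, if
\(h(x)=c\) for all \((x,c)\in S\).

\begin{definition}[Compression scheme]\label{def:scheme}
An \((s,b)\)-scheme for \(\cH\) is a pair of maps \(\kappa,\rho\). The
compressor \(\kappa\) sends each realizable \(S\) to a pair \((T,\sigma)\),
where \(T\subseteq S\), \(|T|\le s\) and \(\sigma\in\{0,1\}^b\). The
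reconstructor \(\rho\) sends \((T,\sigma)\) to a function \(\cX\to[k]\), and
\(\rho(\kappa(S))\) must be consistent with \(S\). The scheme is proper if
\(\rho\) takes its values in \(\cH\).
\end{definition}

No regularity is required of \(\kappa\) or \(\rho\). In our constructions one
string \(\sigma\) is reserved for the empty sample. A tuple of \(s\) examples,
with repetitions allowed, is sent as a set together with one of at most
\(s^s\) index patterns.

\subsection{Definable predictors}

Fix an o-minimal expansion of the real field; see \citet{vandendries1998}. It
specifies a collection of \emph{definable} subsets of each \(\R^l\). The
collection contains the semialgebraic sets and is closed under Boolean
operations, products and projections. Every definable subset of \(\R\) is a
finite union of points and intervals. A map is definable if its graph is, and
a family is definable if its total set or map is. The real field with the
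exponential function is o-minimal~\citep{wilkie1996}. We use the following
facts from Chapters~3 and~6 of \citet{vandendries1998}.
\begin{enumerate}
\item \emph{Monotonicity.} For a definable map from an interval to \(\R^l\),
the interval can be cut at finitely many points so that each coordinate is
continuous and monotone on each open piece.
\item \emph{Uniform finiteness.} The finite members of a definable family of
sets have bounded size.
\item \emph{Coding.} For a definable equivalence relation there is a definable
map into some \(\R^l\) whose nonempty fibers are the equivalence classes.
\end{enumerate}
We write ``as \(s\downarrow t\)'' to mean ``for all \(s\) in some interval
\((t,t+\varepsilon)\)''. A definable property of \(s\) either holds as
\(s\downarrow t\) or fails as \(s\downarrow t\).

\begin{definition}[Definable model]\label{def:model}
A definable model with \(p\ge1\) parameters is a definable map
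\(f:\R^p\times\R^m\to[k]\). For \(\Omega\subseteq\R^p\), put
\[
\cH_f(\Omega)=\{f(z,\cdot):z\in\Omega\},\qquad \cH_f=\cH_f(\R^p).
\]
\end{definition}

Any classifier computed by a fixed finite sequence of arithmetic operations,
comparisons, exponentials and logarithms is a definable model.

\subsection{Homogeneous multiclass linear predictors}

For \(W=(w_1,\ldots,w_k)\in(\R^n)^k\), let
\[
h_W(x)=\argmax_{c\in[k]}w_c\cdot x,\qquad x\in\R^n,
\]
with ties resolved in favor of the smallest label. Following \citet{liu2026},
\(\cH_\Psi\) is the class of all \(h_W\) with pairwise distinct
\(w_1,\ldots,w_k\). They proved that its Natarajan dimension is
\(N=n(k-1)-1\) when \(n,k\ge3\).

Subtracting \(w_1\) from all weights, and then multiplying by a positive
number, does not change \(h_W\). We may thus assume that \(w_1=0\) and that
one of the other \(n(k-1)\) coordinates equals \(1\) or \(-1\). A choice of
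this coordinate and its sign is called a \emph{chart}. Each of the
\(2n(k-1)\) charts is a semialgebraic model with \(N\) parameters, and
together they cover \(\cH_\Psi\).

\subsection{Main results}

\begin{theorem}[Dimension-many examples]\label{thm:main}
Let \(f\) be a definable model and \(d=\DS(\cH_f)\). Then \(\cH_f\) has a
\((d,b)\)-scheme for some \(b\) depending only on \(f\). In particular, a
definable binary class of VC dimension \(d\) can be compressed to \(d\)
examples.
\end{theorem}

\begin{theorem}[Proper reconstruction]\label{thm:proper}
\leavevmode
\begin{enumerate}
\item[(a)] For all \(d\ge1\) and \(b\ge0\), there is a finite binary class of
VC dimension \(d\) that has a \((d,0)\)-scheme but no proper
\((2d-2,b)\)-scheme.
\item[(b)] For every definable model \(f\) with \(p\) parameters, there is
\(b\) such that \(\cH_f(\Omega)\) has a proper \((2p-1,b)\)-scheme for every
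nonempty finite \(\Omega\subseteq\R^p\). For each \(p\), the statement is
false with \(2p-2\) in place of \(2p-1\).
\end{enumerate}
\end{theorem}

\begin{theorem}[Linear predictors]\label{thm:linear}
Let \(n,k\ge3\) and \(N=n(k-1)-1\). Consider the least \(s\) for which there
is \(b\) such that every nonempty finite subclass of \(\cH_\Psi\) has an
\((s,b)\)-scheme. This number is \(N\). If the schemes must be proper, it is
\(2N-1\).
\end{theorem}

Theorem~\ref{thm:main} is proved in Section~\ref{subsec:corners}.
Theorem~\ref{thm:proper} follows from Propositions~\ref{prop:lower}
and~\ref{prop:proper}. Theorem~\ref{thm:linear} follows from
Propositions~\ref{prop:linear-lower} and~\ref{prop:linear-upper}.

\section{Lower bounds}\label{sec:lower}

All our lower bounds come from one semialgebraic model with \(p\) parameters,
the \emph{threshold model}
\begin{equation}\label{eq:threshold}
h_z(i,t)=\one[z_i>t],\qquad z\in\R^p,\quad (i,t)\in[p]\times\R.
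\end{equation}
For an integer \(L\ge2\), put \(M=4^L\) and
\[
\cX_L=[p]\times\{0,\ldots,2M\},\qquad \Gamma_L=[2M]^p.
\]
For \(\Omega\subseteq\Gamma_L\), let \(\mathcal T(\Omega)\) be the class of
all \(h_z\) with \(z\in\Omega\), restricted to \(\cX_L\). Distinct points of
\(\Gamma_L\) give distinct functions.

\subsection{Sparse sets and boxes of equal volume}

\begin{proposition}[Lower bound]\label{prop:lower}
Let \(p\ge1\).
\begin{enumerate}
\item[(a)] For every \(b\) and all sufficiently large \(L\), the class
\(\mathcal T(\Gamma_L)\) has no \((p-1,b)\)-scheme.
\item[(b)] For every \(L\ge2\), there is \(\Omega\subseteq\Gamma_L\) such that
\(\mathcal T(\Omega)\) has VC dimension \(p\), has a \((p,0)\)-scheme, and
has a proper \((2p-2,b)\)-scheme only if
\[
b\ge\log L-\log\log L-C_p,
\]
where \(C_p\) depends only on \(p\).
\end{enumerate}
\end{proposition}

Part~(a) is a count. For part~(b), Step~1 chooses a sparse set \(\Omega\)
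that meets half of the boxes of volume \(2^L\). Step~2 shows that a rule that
sees only \(2p-2\) sides of a box rarely names a point of \(\Omega\) inside
it. Step~3 covers a proper scheme by boundedly many such rules.

\begin{proof}
For (a), the \((2M)^p\) realizable labelings of all of \(\cX_L\) need distinct
messages. There are at most \(2^b(2|\cX_L|+1)^{p-1}\) messages, which is fewer
when \(L\) is large. We turn to (b).

\emph{Step 1: the boxes and the set \(\Omega\).}
Let \(\mathcal E\) be the set of vectors \(e\) of \(p\) nonnegative integers
with sum \(L\). For \(e\in\mathcal E\) and \(a\in\{0,\ldots,M-1\}^p\), define
\[
B(e,a)=\prod_{i=1}^p\{a_i+1,\ldots,a_i+2^{e_i}\}\subseteq\Gamma_L.
\]
Each box has \(2^L\) points, and the number of boxes is
\begin{equation}\label{eq:number-boxes}
M^p\binom{L+p-1}{p-1}\ge\frac{M^p(L+1)^{p-1}}{(p-1)!}.
\end{equation}
The \emph{sides} of the box are the \(2p\) examples \(((i,a_i),1)\) and
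\(((i,a_i+2^{e_i}),0)\), \(i\in[p]\). A function \(h_z\) is consistent with
all of them exactly when \(z\in B(e,a)\).

Let \(K=(2M)^p2^{-L}\), and draw \(K\) points of \(\Gamma_L\) independently
and uniformly. A given box is missed with probability \((1-1/K)^K<1/2\), so
some outcome meets at least half of the boxes. Add the \(2^p\le K\) points of
\(\{1,2\}^p\) to this outcome, and call the result \(\Omega\). Then
\begin{equation}\label{eq:size-omega}
|\Omega|\le2^{p+1}M^p2^{-L}.
\end{equation}

The inputs \((i,1)\), \(i\in[p]\), are shattered, whereas no two inputs with
the same index \(i\) are. Hence the VC dimension is \(p\). To obtain a
\((p,0)\)-scheme, keep for each \(i\) the example \(((i,t),1)\) with the
largest \(t\), if there is one. Predict \(1\) at \((i,t')\) exactly when such
an example was kept and \(t'\le t\).

\emph{Step 2: hiding two sides.}
Fix two of the \(2p\) side positions. Let \(g\) be any map from the values of
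the other \(2p-2\) sides to \(\Omega\). Say that \(g\) succeeds on a box if
its output lies in that box. With \(r=\lceil2\log(L+1)\rceil\), we claim that
the fraction of boxes on which \(g\) succeeds is at most
\begin{equation}\label{eq:eta}
\eta=\frac{(p-1)!\,(4r+9\cdot2^{p+1})}{L+1}.
\end{equation}

Suppose first that both hidden sides belong to one coordinate \(i\). Once
\(e\) and the \(a_j\) with \(j\ne i\) are fixed, the output is fixed, and at
most \(2^{e_i}\) of the \(M\) values of \(a_i\) give a success. The fraction
is at most \(2^{-L}\le\eta\).

Otherwise we may assume that coordinates \(1\) and \(2\) each have one hidden
side. Let \(t_1,t_2\in\{0,\ldots,2M-1\}\) be the thresholds of their visible
sides. The input of \(g\) amounts to the \emph{view}
\[
\mu=\bigl(t_1,t_2,(e_i,a_i)_{i\ge3}\bigr).
\]
There are at most \(4M^p(L+1)^{p-2}\) views. A view determines the number
\(q=e_1+e_2\), and a view together with \(e_1\) determines the box. Call a
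view exceptional if \(g\) succeeds on more than \(r\) of its boxes.

Let \(\mu\) be exceptional and \(z=g(\mu)\). There are successes with
\(e_1=j\) and with \(e_1=j'\), where \(j+r\le j'\le q\). Using the first box
for coordinate \(1\) and the second for coordinate \(2\), we get
\begin{equation}\label{eq:exceptional}
\begin{gathered}
|z_1-t_1|\le2^j,\qquad |z_2-t_2|\le2^{q-j-r},\\
a_i<z_i\le a_i+2^{e_i}\quad(i\ge3).
\end{gathered}
\end{equation}
For fixed \(z\), \(j\) and \((e_i)_{i\ge3}\), the number of views satisfying
\eqref{eq:exceptional} is at most
\[
(3\cdot2^j)(3\cdot2^{q-j-r})\prod_{i\ge3}2^{e_i}=9\cdot2^{L-r}.
\]
By \eqref{eq:size-omega}, there are therefore at most
\(9\cdot2^{p+1}M^p(L+1)^{p-1}2^{-r}\) exceptional views. Each has at most
\(L+1\) boxes, and \(2^r\ge(L+1)^2\). Every other view contributes at most
\(r\) successes. The total number of successes is thus at most
\[
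(4r+9\cdot2^{p+1})M^p(L+1)^{p-2}.
\]
Dividing by \eqref{eq:number-boxes} proves the claim.

\emph{Step 3: from a scheme to fixed rules.}
Let \((\kappa,\rho)\) be a proper \((2p-2,b)\)-scheme for
\(\mathcal T(\Omega)\). Fix a set \(J\) of at most \(2p-2\) side positions and
a string \(\sigma\). Applying \(\rho\) to \(\sigma\) and to the sides of a box
in the positions \(J\) gives a point of \(\Omega\); on messages that
\(\kappa\) never produces, choose any point. This is a map of the kind
considered in Step~2, and there are at most \(4^p2^b\) such maps.

If a box meets \(\Omega\), its sides form a realizable sample, so one of these
maps succeeds on it. Hence \(1/2\le4^p2^b\eta\). By \eqref{eq:eta}, this is
the required bound on \(b\).
\end{proof}

Since \(|\Omega|\le2^{3pL}\), the side information needed with \(2p-2\)
examples can be as large as \((1-o(1))\log\log|\Omega|\) for fixed \(p\).

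\begin{example}[Two thresholds]\label{ex:two}
Let \(p=2\), so that the sample describes a rectangle. Two adjacent sides
determine a corner, and an improper reconstructor may use a point just inside
that corner. A proper reconstructor must find a point of \(\Omega\) in the
rectangle. The right point depends on the aspect ratio, which takes \(L+1\)
values and is not revealed by the corner. Thus, for every fixed \(b\), some
class of VC dimension two has no proper \((2,b)\)-scheme.
\end{example}

\subsection{Thresholds inside linear predictors}

\begin{proposition}\label{prop:linear-lower}
Let \(n,k\ge3\) and \(b\ge0\). Some finite subclass of \(\cH_\Psi\) has no
\((N-1,b)\)-scheme, and some finite subclass has no proper
\((2N-2,b)\)-scheme.
\end{proposition}

We embed the threshold model with \(p=N\). Step~1 is a shortened form of the
moment-curve construction of \citet{liu2026}.

\begin{proof}
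\emph{Step 1: independent comparisons.}
Take \(t_1=0\), \(t_2=1\) and distinct \(t_3,\ldots,t_k\in(0,1)\). Put
\(u_c=(t_c,t_c^2,t_c^3,0,\ldots,0)\) and \(U=(u_1,\ldots,u_k)\). Consider the
label pairs \((1,2)\), \((1,c)\) and \((2,c)\), where \(c\ge3\). The
polynomials
\[
-t(1-t),\qquad -t(t-t_c)^2,\qquad -(1-t)(t-t_c)^2
\]
attain their maxima over \(t_1,\ldots,t_k\) exactly at the respective pair.
So for each such pair \((c,c')\) there are inputs \(x\) at which \(u_c\cdot x\)
and \(u_{c'}\cdot x\) are equal and exceed all other scores. These inputs form
a relatively open subset of \((u_{c'}-u_c)^\perp\), and hence span it.

To each such input attach the functional \(W\mapsto(w_{c'}-w_c)\cdot x\). If
all these functionals vanish at \(W\), then
\(w_{c'}-w_c=\lambda_{cc'}(u_{c'}-u_c)\) for each of our pairs. The points
\(u_1,u_2,u_c\) are not collinear, so
\(\lambda_{1c}=\lambda_{2c}=\lambda_{12}\). Then \(W\) is determined by
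\(w_1\) and \(\lambda_{12}\). The functionals therefore span a space of
dimension at least \(nk-n-1=N\). Select \(N\) independent ones, with inputs
\(x_i\) and label pairs \(c_i<c_i'\).

\emph{Step 2: threshold coordinates.}
Put \(y_i=u_{c_i'}-u_{c_i}\), and define near \(U\)
\[
\xi_i(W)=\frac{(w_{c_i'}-w_{c_i})\cdot x_i}{(w_{c_i'}-w_{c_i})\cdot y_i},
\qquad i\in[N].
\]
Choose a neighborhood \(\mathcal U\) of \(U\) and \(\theta_0>0\) with the
following properties for all \(W\in\mathcal U\) and \(|\theta|\le\theta_0\):
the weights are pairwise distinct, the denominators are positive, and both
\(c_i\) and \(c_i'\) beat all other labels at \(x_i-\theta y_i\). Then
\begin{equation}\label{eq:embedding}
h_W(x_i-\theta y_i)=
\begin{cases}
c_i',&\xi_i(W)>\theta,\\
c_i,&\xi_i(W)\le\theta.
\end{cases}
\end{equation}
We have \(\xi(U)=0\), and the derivative of \(\xi\) at \(U\) is onto by
Step~1. Hence \(\xi(\mathcal U)\) is a neighborhood of \(0\) in \(\R^N\).

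Given \(L\), choose \(0<\delta\le\theta_0/(2M)\) so small that each
\(z\in\Gamma_L\) has a weight tuple \(W_z\in\mathcal U\) with
\(\xi(W_z)=\delta z\). The \(x_i\) are distinct, so we may also assume that
the map \((i,t)\mapsto x_i-\delta ty_i\) is injective on \(\cX_L\). By
\eqref{eq:embedding}, this map turns \(h_{W_z}\) into \(h_z\), with the labels
\(c_i,c_i'\) read as \(0,1\). A scheme for \(\{h_{W_z}:z\in\Omega\}\) thus
gives one for \(\mathcal T(\Omega)\) with the same parameters, and properness
is preserved. Proposition~\ref{prop:lower} with large \(L\) completes the
proof.
\end{proof}

\section{Upper bounds}\label{sec:upper}

We first prove two short lemmas, then construct the corners and deduce
Theorem~\ref{thm:main}. Proper schemes are treated last.

\subsection{Low-degree expansions and one-sided limits}

The first lemma is the spanning lemma of \citet{hanneke2026}; see also
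\citet{pabbaraju2026}. We include its proof.

\begin{lemma}\label{lem:spanning}
Let \(V\subseteq[k]^\ell\) be the restriction of a class of DS dimension at
most \(d\) to \(\ell\) distinct inputs. Every function \(V\to\R\) is a linear
combination of indicators
\[
v\longmapsto\one[v_i=c_i\text{ for all }i\in J],
\]
where \(J\subseteq[\ell]\), \(|J|\le d\) and \(c_i\in[k]\).
\end{lemma}

\begin{proof}
Otherwise some nonzero \(\mu:V\to\R\) is orthogonal to all these indicators.
Regard \(\mu\) as a signed measure. Its marginals on at most \(d\) coordinates
vanish. Take a minimal set \(J\) on which its marginal is nonzero, so that
\(|J|>d\). Summing this marginal over any one coordinate gives zero. Hence
every point of its support has a neighbor in the support in every direction.
The support is a pseudo-cube on more than \(d\) inputs, a contradiction.
\end{proof}

Let \((D_t)_{t\in\R}\) be a definable family of finitely supported
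integer-valued functions on \(\R^l\). We think of it as finitely many weighted
points moving with \(t\). Define
\begin{equation}\label{eq:limits}
D_{t\pm}(v)=\lim_{\delta\to0^+}\ \lim_{s\to t^\pm}\
\sum_{\|w-v\|<\delta}D_s(w).
\end{equation}

\begin{lemma}[One-sided limits]\label{lem:limits}
The limits in \eqref{eq:limits} exist. The functions \(D_{t+}\) and \(D_{t-}\)
have finite support, and both equal \(D_t\) for all but finitely many \(t\).
If \(D\) depends definably on further parameters, so do \(D_{t+}\) and
\(D_{t-}\).
\end{lemma}

\begin{proof}
By uniform finiteness, the supports have bounded size. List their points in
lexicographic order. By monotonicity, \(\R\) can be cut at finitely many points
so that, on each open piece, the number of points is constant and each point
has a constant weight and continuous monotone coordinates. Inside a piece,
\(D_{t\pm}=D_t\). At an endpoint, each point converges or tends to infinity,
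and \(D_{t\pm}(v)\) is the total weight of the points converging to \(v\).
Finally, the sum in \eqref{eq:limits} has boundedly many nonzero terms, so
\eqref{eq:limits} is a first-order definition.
\end{proof}

Formula \eqref{eq:limits} is linear in \(D\). It therefore applies to real
linear combinations of such families and commutes with forming them.

\subsection{Corners and compression to dimension-many examples}
\label{subsec:corners}

A corner will be a point, possibly displaced by infinitesimals. Formally, a
\emph{type} on a definable set \(Z\) is an ultrafilter on the Boolean algebra
of definable subsets of \(Z\). A family of types \((\tau_e)_{e\in E}\), indexed
by a definable set, is called definable if \(\{(v,e):Y_v\in\tau_e\}\) is
definable for every definable family \((Y_v)\) of subsets of \(Z\). Write
\(I=(0,1)\).

\begin{proposition}[Corners]\label{prop:corners}
Let \(p\ge0\), and let \((F_a)_{a\in A}\) be a definable family of
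integer-valued functions on \(I^p\). There are a definable set \(E\), a
definable family \((\tau_e)_{e\in E}\) of types on \(I^p\), and a definable
family \((C_a)_{a\in A}\) of finitely supported integer-valued functions on
\(E\) with the following property. For all \(a_1,\ldots,a_r\in A\) and
\(\alpha_1,\ldots,\alpha_r\in\R\), the functions
\[
F=\sum_{i=1}^r\alpha_iF_{a_i},\qquad C=\sum_{i=1}^r\alpha_iC_{a_i}
\]
satisfy:
\begin{enumerate}
\item[(i)] if \(F=0\), then \(C=0\);
\item[(ii)] if \(F\ne0\), then there is \(e\in E\) with \(C(e)\ne0\) and
\(\{z:F(z)\ne0\}\in\tau_e\).
\end{enumerate}
\end{proposition}

The proof sweeps along the first coordinate. The corners of the slices trace
finitely many curves. In Step~1 we code the germs of these curves by points of
a Euclidean space. In Step~2 we record the finitely many jumps of the corners
and of the codes. Step~3 checks (i), and Step~4 finds a nonzero jump where the
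sweep first meets the support of \(F\).

\begin{proof}
We use induction on \(p\). For \(p=0\), let \(E\) be a point, with the only
possible type, and let \(C_a\) be the value of \(F_a\).

Let \(p\ge1\), and write \(z=(t,y)\in I\times I^{p-1}\). For
\((a,t)\in A\times\R\), put \(F_{a,t}=F_a(t,\cdot)\) if \(t\in I\), and
\(F_{a,t}=0\) otherwise. The induction hypothesis for this family gives a set
\(E'\subseteq\R^l\), types \(\tau'_e\) and functions \(C'_{a,t}\), which we
extend by zero to \(\R^l\). By (i), \(C'_{a,t}=0\) for \(t\notin I\).

\emph{Step 1: branches and their germs.}
By uniform finiteness, the supports of the \(C'_{a,t}\) have size at most some
\(K\). For \(\beta=(a,j)\in A\times[K]\), let \(\gamma_\beta(t)\) be the
\(j\)-th point of \(\supp C'_{a,t}\) in lexicographic order, when there is
one. These \emph{branches} form a definable family of partial maps from \(I\)
to \(E'\).

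Call \((\beta,t)\) admissible if \(\gamma_\beta(s)\) is defined as
\(s\downarrow t\). Two admissible pairs \((\beta,t)\) and \((\beta',t')\) are
equivalent if \(t=t'\) and \(\gamma_\beta(s)=\gamma_{\beta'}(s)\) as
\(s\downarrow t\). By the coding property, the classes are the fibers of a
definable map \((\beta,t)\mapsto g(\beta,t)\in\R^{l'}\). Let \(\mathcal G\) be
its image. A code \(g\in\mathcal G\) determines its base point \(t(g)\).

For \(a\in A\) and \(t\in\R\), define a function \(G_{a,t}\) on \(\R^{l'}\).
For every admissible \((\beta,t)\), put
\begin{equation}\label{eq:germ-weight}
G_{a,t}\bigl(g(\beta,t)\bigr)=C'_{a,s}\bigl(\gamma_\beta(s)\bigr)
\quad\text{as }s\downarrow t,
\end{equation}
and let \(G_{a,t}\) vanish elsewhere. Here \(\beta\) ranges over all of
\(A\times[K]\). The right side of \eqref{eq:germ-weight} is a definable
integer-valued function of \(s\), so it is constant as \(s\downarrow t\). Its
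value depends only on the code. If it is nonzero, then \(\gamma_\beta\) agrees
as \(s\downarrow t\) with one of the branches \(\gamma_{(a,j)}\). Thus
\((G_{a,t})\) is a definable family of integer-valued functions with supports
of size at most \(K\).

\emph{Step 2: jumps and their types.}
Let \(E\) be the disjoint union of \(I\times E'\) and \(\mathcal G\), placed
definably in one Euclidean space. Define
\begin{equation}\label{eq:jumps}
\begin{aligned}
C_a(t,e)&=C'_{a,t}(e)-C'_{a,t+}(e),&&(t,e)\in I\times E',\\
C_a(g)&=G_{a,t(g)}(g)-G_{a,t(g)-}(g),&&g\in\mathcal G.
\end{aligned}
\end{equation}
By Lemma~\ref{lem:limits}, this family is definable and each \(C_a\) has finite
support.

For a definable \(Y\subseteq I^p\), write \(Y_s=\{y:(s,y)\in Y\}\). Define
\begin{align*}
Y\in\tau_{(t,e)}&\iff Y_t\in\tau'_e,\\
Y\in\tau_{g(\beta,t)}&\iff Y_s\in\tau'_{\gamma_\beta(s)}
\text{ as }s\downarrow t.
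\end{align*}
The second condition depends only on the code. The property
\(Y_s\in\tau'_{\gamma_\beta(s)}\) is definable in \(s\), so it either holds or
fails as \(s\downarrow t\). Hence both lines define ultrafilters. They form a
definable family because \((\tau'_e)\) is one.

\emph{Step 3: linear relations are preserved.}
Given the \(a_i\) and \(\alpha_i\), put
\[
C'_t=\sum_i\alpha_iC'_{a_i,t},\qquad G_t=\sum_i\alpha_iG_{a_i,t}.
\]
By linearity, \eqref{eq:germ-weight} and \eqref{eq:jumps} remain true with the
index \(a\) removed. If \(F=0\), the induction hypothesis gives \(C'_t=0\) for
all \(t\). Then \(G_t=0\) for all \(t\), and so \(C=0\). This proves (i).

\emph{Step 4: the first jump.}
Suppose that \(F\ne0\). The set \(T=\{t\in I:F(t,\cdot)\ne0\}\) is definable
and nonempty. Let \(t_0=\inf T\). By the induction hypothesis, \(C'_s=0\)
whenever \(s\notin T\).

Assume first that \(s\notin T\) as \(s\downarrow t_0\). Then \(t_0\in T\) and
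\(C'_{t_0+}=0\). By the induction hypothesis, there is \(e\in E'\) with
\(C'_{t_0}(e)\ne0\) and \(\{y:F(t_0,y)\ne0\}\in\tau'_e\). The element
\((t_0,e)\) of \(E\) satisfies (ii).

Assume now that \(s\in T\) as \(s\downarrow t_0\). For each \(s\in T\), the
induction hypothesis gives a point of \(\supp C'_s\) whose type contains
\(\{y:F(s,y)\ne0\}\). This point lies in the support of some \(C'_{a_i,s}\).
Hence one of the finitely many indices \(\beta=(a_i,j)\) satisfies
\begin{equation}\label{eq:good-branch}
C'_s\bigl(\gamma_\beta(s)\bigr)\ne0,\qquad
\{y:F(s,y)\ne0\}\in\tau'_{\gamma_\beta(s)}.
\end{equation}
These conditions are definable in \(s\), so a single \(\beta\) satisfies them
as \(s\downarrow t_0\). Let \(g=g(\beta,t_0)\). By \eqref{eq:good-branch},
\(G_{t_0}(g)\ne0\) and \(\{z:F(z)\ne0\}\in\tau_g\). Moreover, \(C'_s=0\) for
all \(s<t_0\). Therefore \(G_s=0\) for all \(s<t_0\), and \(G_{t_0-}=0\). It
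follows that \(C(g)=G_{t_0}(g)\ne0\), which proves (ii).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
If \(d=0\), the class has one member and there is nothing to prove. Let
\(d\ge1\). After a semialgebraic bijection, we may take the parameter space to
be \(I^p\). For a tuple
\(a=((x_1,c_1),\ldots,(x_d,c_d))\in(\R^m\times[k])^d\), put
\[
F_a(z)=\prod_{j=1}^d\one[f(z,x_j)=c_j].
\]
Apply Proposition~\ref{prop:corners} to this family. By uniform finiteness,
there is \(K\) with \(|\supp C_a|\le K\) for all \(a\).

Each \(e\in E\) defines a predictor \(h_e\). For an input \(x\), the sets
\(\{z:f(z,x)=c\}\), \(c\in[k]\), partition \(I^p\). Exactly one of them belongs
to \(\tau_e\), and we let \(h_e(x)\) be the corresponding label.

Let \(S\) be a nonempty realizable sample, and let \(P\subseteq I^p\) be the
nonempty set of parameters consistent with it. Apply Lemma~\ref{lem:spanning}
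to the indicator of the labeling of \(S\). This gives
\[
\one_P=\sum_{i=1}^r\alpha_iF_{a_i},
\]
where every input occurring in \(a_i\) is an input of \(S\). Here shorter
tuples are padded by repetition, and the constant function is written as a sum
of indicators at one input. By Proposition~\ref{prop:corners}(ii), there is
\(e\in E\) such that
\[
\sum_{i=1}^r\alpha_iC_{a_i}(e)\ne0,\qquad P\in\tau_e.
\]
The first condition gives an index \(i\) with \(e\in\supp C_{a_i}\). The second
shows that \(h_e\) is consistent with \(S\), because
\(P\subseteq\{z:f(z,x)=c\}\) for every \((x,c)\in S\).

The compressor keeps the at most \(d\) examples of \(S\) whose inputs occur in
\(a_i\). As side information it sends their index pattern, the \(d\) labels in
\(a_i\), and the lexicographic position of \(e\) in \(\supp C_{a_i}\). There
are at most \(d^dk^dK\) possibilities, independently of \(S\). The
reconstructor recovers \(a_i\) and \(e\), and returns \(h_e\).
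\end{proof}

A type contains only nonempty sets and is closed under finite intersections.
So \(h_e\) agrees with some member of \(\cH_f\) on every finite set of inputs.
It need not agree with any member of a prescribed finite subclass.

\subsection{Inner cells and proper reconstruction}

For an example \(s=(x,c)\), let \(P_s=\{z\in\R^p:f(z,x)=c\}\). For a sample
\(S\), let \(P_S=\bigcap_{s\in S}P_s\). The next lemma is an o-minimal form of
vertical decomposition.

\begin{lemma}[Inner cells]\label{lem:cells}
For each \(j\in\{0,\ldots,p\}\), there is a finite collection \(\mathcal Q_j\)
of definable families \(Q=(Q_{\bar s})\) of subsets of \(\R^p\), indexed by
\(2j\)-tuples \(\bar s\) of examples, with the following property. If \(S\) is
a nonempty finite sample and \(z\in P_S\), then there are
\(Q\in\mathcal Q_j\) and \(\bar s\in S^{2j}\) such that \(z\in Q_{\bar s}\),
and every point of \(Q_{\bar s}\) with the same first \(p-j\) coordinates as
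\(z\) lies in \(P_S\).
\end{lemma}

\begin{proof}
For \(j=0\), take \(Q=\R^p\). Suppose that \(\mathcal Q_j\) has been
constructed for some \(j<p\). Write points as \((v,u,y)\), where
\(v\in\R^{p-j-1}\), \(u\in\R\) and \(y\in\R^j\). For \(Q\in\mathcal Q_j\), put
\begin{equation}\label{eq:good-set}
\begin{split}
D(v,\bar s,s)=\{u\in\R:{}&(v,u,y)\in P_s\text{ for all }y\\
&\text{with }(v,u,y)\in Q_{\bar s}\}.
\end{split}
\end{equation}
This is a definable family of subsets of \(\R\), so the number of boundary
points is uniformly bounded. Let \(\lambda_i(v,\bar s,s)\) be the \(i\)-th
smallest boundary point, when there is one. These are finitely many definable
partial functions.

Let \(z=(v,u,y)\in P_S\), and take \(Q\) and \(\bar s\) from stage \(j\). Then
\(u\in D(v,\bar s,s)\) for all \(s\in S\). If \(u=\lambda_i(v,\bar s,s)\) for
some \(i\) and some \(s\in S\), intersect \(Q_{\bar s}\) with the set of points
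\((v',u',y')\) satisfying \(u'=\lambda_i(v',\bar s,s)\). Otherwise, among the
boundary points of all the sets \(D(v,\bar s,s)\) with \(s\in S\), take the
nearest ones below and above \(u\). Intersect \(Q_{\bar s}\) with the
corresponding condition
\[
\lambda_i(v',\bar s,s^-)<u'<\lambda_{i'}(v',\bar s,s^+),
\]
omitting an inequality if there is no boundary point on that side.

For \(v'=v\), the permitted values of \(u'\) form either the point \(u\) or an
interval around \(u\) without boundary points. In both cases they lie in every
\(D(v,\bar s,s)\) with \(s\in S\). By \eqref{eq:good-set}, the new set has the
required property. It uses at most two further examples, and it belongs to one
of finitely many definable families.
\end{proof}

With \(j=p\), the lemma gives a proper scheme with \(2p\) examples. When
\(\Omega\) is finite, the last example can be replaced by a minimization.

\begin{proposition}[Proper upper bound]\label{prop:proper}
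Let \(f\) be a definable model with \(p\) parameters. There is \(b\) such that
\(\cH_f(\Omega)\) has a proper \((2p-1,b)\)-scheme for every nonempty finite
\(\Omega\subseteq\R^p\).
\end{proposition}

\begin{proof}
Given a nonempty realizable \(S\), choose \(z\in\Omega\cap P_S\). Apply
Lemma~\ref{lem:cells} with \(j=p-1\) to obtain \(Q\) and
\(\bar s\in S^{2p-2}\). Define \(D(\bar s,s)\) by \eqref{eq:good-set}, where
\(v\) is now empty. Then \(z_1\in D(\bar s,s)\) for all \(s\in S\). Let
\(\lambda\) be the largest number not exceeding \(z_1\) that is a boundary
point of one of these sets, or \(-\infty\) if there is none.

The compressor keeps \(\bar s\) and at most one further example, the one that
defines \(\lambda\). Its side information gives the index pattern, the family
\(Q\), the index of the boundary point or its absence, and whether
\(z_1=\lambda\). The number of possibilities depends only on \(f\).

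If \(z_1=\lambda\), the reconstructor picks any \(z'\in\Omega\cap Q_{\bar s}\)
with \(z'_1=\lambda\). Otherwise it picks \(z'\in\Omega\cap Q_{\bar s}\) with
\(z'_1>\lambda\) and \(z'_1\) as small as possible. The point \(z\) shows that
a choice exists. In the second case, \(z'_1\) lies in \((\lambda,z_1]\), which
contains no boundary point. In both cases \(z'_1\in D(\bar s,s)\) for every
\(s\in S\). Hence \(z'\in P_S\), and the reconstructor returns
\(f(z',\cdot)\).
\end{proof}

\begin{proposition}\label{prop:linear-upper}
Let \(n,k\ge3\). There is \(b\) such that \(\cH_\Psi\) has an \((N,b)\)-scheme
and every nonempty finite subclass of \(\cH_\Psi\) has a proper
\((2N-1,b)\)-scheme.
\end{proposition}

\begin{proof}
For the proper scheme, represent each member of the subclass in one chart. The
compressor names a chart that contains a consistent member and applies
Proposition~\ref{prop:proper} there.

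For the other scheme, the compressor again names a chart that contains a
consistent predictor. In this chart, each example imposes \(k-1\) affine
inequalities on \(z\in\R^N\), of the form \(\varphi(z)>0\) or
\(\varphi(z)\ge0\) according to the tie rule. Work over the ordered field
\(\R(\varepsilon)\), where \(\varepsilon\) is a positive infinitesimal. Replace
each \(\varphi>0\) by \(\varphi\ge\varepsilon\), and add the bounds
\(|z_j|\le1/\varepsilon\). The resulting polytope is nonempty, since it
contains every real solution of the original system. So it has a vertex, which
is determined by \(N\) linearly independent tight inequalities.

The compressor keeps the at most \(N\) examples involved and names these
inequalities in the side information. The reconstructor solves for the vertex
and predicts by maximizing the scores in \(\R(\varepsilon)\), with the same tie
rule. The vertex satisfies all the original inequalities, so this predictor is
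consistent with the sample.
\end{proof}

\begin{example}[continued]
The threshold model \eqref{eq:threshold} has VC dimension \(p\). By
Proposition~\ref{prop:lower}(a), the number \(d\) in Theorem~\ref{thm:main}
cannot be reduced. For \(p=2\), Proposition~\ref{prop:proper} gives proper
schemes with three examples. For a rectangle the rule is simple: keep the left,
top and bottom sides, and return the leftmost point of \(\Omega\) in the
resulting half-strip. By Example~\ref{ex:two}, three is optimal.
\end{example}

\section{Conclusion}\label{sec:conclusion}

Every definable class of predictors can be compressed to as many examples as
its VC or DS dimension, with side information that does not depend on the
sample. Requiring the reconstructed predictor to lie in a given finite class
can raise the number of examples from \(d\) to \(2d-1\). For homogeneous
multiclass linear predictors both numbers are attained, with \(d\) equal to the
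Natarajan dimension \(n(k-1)-1\).

We have not bounded the side information in Theorem~\ref{thm:main} in terms of
\(d\) alone. Every finite class is definable, so such a bound would give
compression to \(d\) examples, with bounded side information, for all finite
classes of VC dimension \(d\). We also do not know whether \(O(d)\) examples
always suffice for proper reconstruction of finite classes.

\end{document}
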